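# BOUNDARY LAYERS OF ENDPOINT-LOCKED TOKEN CREDIT IN RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ELVER-Box assigns token credit in reinforcement learning with verifiable rewards (RLVR) by fitting a value path to teacher–student likelihood ratios, with the last value locked to the verifier outcome. We ask how far back this lock acts on responses that the student samples. Suppose responses have at most $N$ tokens and log-ratios are clipped from below at $-C$, with $C>1$. For every student and autoregressive teacher, we determine the whole path up to polynomial factors, with high probability. The outcome enters each value through the suffix likelihood ratio, which is the reciprocal of the factor that Bayes' rule prescribes. Credit is therefore confined to two boundary layers. The outcome reaches back at most $(2/\gamma)\ln N+O(1)$ nats of distillation loss, where $\gamma\in(0,1)$ solves $\gamma=1-e^{-C\gamma}$, and this bound is attained. The worst-case reach jumps to $\Theta(N^{1/3})$ at $C=1$ and to $\Theta(N)$ for $C<1$. For $C>1$ we also replace the known exponentially small curvature bound by the sharp on-policy order $N^{-1-2/\gamma}$. The layers persist under many other residual penalties. They can make a mid-response decision exponentially slow to learn, even from a teacher that is always correct.

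## 1 INTRODUCTION

In reinforcement learning with verifiable rewards (RLVR), a language model receives one bit of feedback for a response of thousands of tokens. GRPO spreads that bit evenly over the response (Shao et al., 2024). On-policy distillation (OPD) instead scores each token against a teacher (Agarwal et al., 2024). Hindsight credit assignment connects the two signals. If the teacher is the student conditioned on success, each likelihood ratio is the factor by which the token changes the probability of success (Harutyunyan et al., 2019).

Anonymous (2027) turn this connection into a boundary-value problem. Their method, ELVER-Box, fixes the first value to an estimated success rate $\nu$ and the last to the outcome $R$. It fits the values in between to the clipped ratios $\widehat\rho_t$ by least squares inside $[0,1]$. When teacher and student agree, the solution is a straight line and every token shares the outcome. Their analysis does not say how much of this sharing survives when the two models disagree.

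We ask: **how far into a sampled response does the verifier's boundary condition reach?** The answer rests on a constraint that arbitrary evidence vectors lack. A likelihood ratio sampled from the student has conditional mean at most one. With the clipping used in practice, this alone implies that with high probability, and up to factors polynomial in the length cap, the Box values are

$$v_i\;\approx\;\nu\prod_{t\le i}\widehat\rho_t\;+\;R\prod_{t>i}\widehat\rho_t. \tag{1}$$

Bayes' rule would divide $R$ by the second product. Both products shrink as the models disagree, so the path collapses away from its two ends. We prove three groups of results.

- We establish equation 1 with explicit constants. We assume no independence or stationarity, nothing about teacher quality, and no fixed response length.
- We determine the worst-case on-policy reach and curvature, with matching upper and lower bounds. Both have a phase transition when the lower clip equals one nat.
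- We extend the collapse to other residual penalties, including nonconvex ones. We also show that tokens between the layers receive exponentially small expected credit.

## 2 RELATED WORK

**Value paths from teacher evidence.** The closest work is Anonymous (2027). We use their change of variables, which turns the Box objective into the energy of a resistor chain. They show that the worst-case curvature over all clipped evidence vectors is exponentially small. Their polynomial bound needs the cumulative evidence to stay in a narrow range, which fails when the distillation loss grows linearly with length. Li et al. (2026) discuss saturation in a forward value recursion, and Wang et al. (2026) discount old evidence to limit it. Xie et al. (2026) study prefix ratios as OPD weights. The decay of such products goes back to Kakutani (1948). These works concern forward products and do not analyze a path that is also pinned at its end.

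**Change detection.** The statistic that controls our bounds is that of Shiryaev (1963) and Roberts (1966), a relative of the CUSUM statistic (Page, 1954). Bounding it by supermartingales is standard, including for dependent data (Shin et al., 2024). For a mismatched score with a given law, false alarms are governed by a root of the cumulant generating function (see Cooper & Meyn, 2024). We need the worst case over all adapted laws after clipping, including the critical clip at which no common positive exponent exists.

**Random environments.** The link between traps in a random potential, slow motion and small eigenvalues is well developed for independent environments (Kesten et al., 1975; Bovier & Faggionato, 2008). Our curvature construction uses this idea. The terminal weight in Proposition 1 is a discrete form of the process $e^{B_t}\int_0^te^{-2B_s}ds$ of Matsumoto & Yor (2000). The reversal in equation 1 parallels their opposite-drift identity for Brownian motion (Matsumoto & Yor, 2001). Our bounds hold at finite length, under arbitrary dependence, and with the box constraint.

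## 3 PRELIMINARIES

### 3.1 ON-POLICY EVIDENCE

Let $\mathcal F_t$ contain the prompt, any privileged context, and the first $t$ tokens. The student and teacher have $\mathcal F_{t-1}$-measurable next-token laws $p_t$ and $q_t$ on a finite vocabulary. Given $\mathcal F_{t-1}$, the token $y_t$ has law $p_t$. Generation ends at a stopping time $T\le N$. This covers fixed teachers and self-teachers that see a reference solution. It excludes teachers that first read the completed response.

For finite $C,C'>0$, define

$$\rho_t=\frac{q_t(y_t)}{p_t(y_t)},\qquad \widehat r_t=\operatorname{clip}(\ln\rho_t,-C,C'),\qquad \widehat\rho_t=e^{\widehat r_t},$$

$$S_i=\sum_{t\le i}\widehat r_t,\qquad Z_i=e^{S_i},\qquad \ell_i=S_i-S_T.$$

Thus $-S_i$ is the sampled OPD loss of the first $i$ tokens, and $\ell_i$ is the loss of the remaining tokens. Both are measured in nats. We always have $\mathbb E[\rho_t\mid\mathcal F_{t-1}]\le1$.

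We use Ville's inequality: a nonnegative supermartingale $X$ satisfies $\mathbb P(\sup_iX_i\ge a)\le\mathbb EX_0/a$ for $a>0$ (Ville, 1939).

### 3.2 THE BOX PROGRAM AND THE REACH OF THE VERIFIER

We index values from zero. For $\nu\in[0,1]$ and $R\in\{0,1\}$, the Box path $v^{\nu,R}$ minimizes

$$\Phi(v)=\frac12\sum_{t=1}^T\bar e_t(v)^2,\qquad \bar e_t(v)=\frac{v_t-\widehat\rho_tv_{t-1}}{\sqrt{1+\widehat\rho_t^2}},$$

over $v\in[0,1]^{T+1}$ with $v_0=\nu$ and $v_T=R$. Token $t$ receives credit $A_t=v_t-v_{t-1}$. This meets the three design goals of Anonymous (2027): fixed endpoints, uniform credit under neutral evidence, and values in $[0,1]$.

The *curvature* $\lambda_\star$ is the smallest eigenvalue of the Hessian of $\Phi$ in the internal values. Equivalently, it is the minimum of $\sum_t\bar e_t(f)^2/\|f\|_2^2$ over $f\neq0$ with $f_0=f_T=0$. Claims about it are vacuous when $T=1$.

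We define the *influence* of the verifier on a value, and its *reach*, by

$$I_i=v_i^{\nu,1}-v_i^{\nu,0},\qquad \operatorname{Reach}_\epsilon=\max\{\ell_i: I_i\ge\epsilon\},\qquad 0<\epsilon\le\tfrac12.$$

The set is nonempty because $I_T=1$. Under uniform credit, $I_i=i/T$. Our bounds hold for all $\nu$ and $R$ simultaneously, so $\nu$ may be a group mean that depends on the response.

## 4 THE BOX PATH ON SAMPLED RESPONSES

### 4.1 EXACT SOLUTION

Following Anonymous (2027, Appendix A.2), substitute $x_i=v_i/Z_i$. Then

$$\bar e_t(v)=\frac{x_t-x_{t-1}}{\sqrt{u_t}},\qquad u_t:=Z_t^{-2}+Z_{t-1}^{-2}. \tag{2}$$

Define

$$L_i=\sum_{t\le i}u_t,\qquad P_i=Z_i^2L_i,\qquad w_i=\frac{Z_iL_i}{Z_TL_T}=\frac{Z_T}{Z_i}\cdot\frac{P_i}{P_T}. \tag{3}$$

The program is now a one-dimensional obstacle problem. It is solved by a greatest convex minorant, the device familiar from isotonic regression (Barlow et al., 1972).

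**Proposition 1 (Exact solution and comparison bounds).** *Let $g_{\nu,R}$ be the greatest convex function on $[0,L_T]$ lying on or below the points*

$$(0,\nu),\qquad (L_i,1/Z_i)\quad(0<i<T),\qquad (L_T,R/Z_T).$$

*Then $v_i^{\nu,R}=Z_i\,g_{\nu,R}(L_i)$. Moreover, for $0\le i\le T$,*

$$\frac{\nu Z_i(1-L_i/L_T)}{\max_jZ_j}\le v_i^{\nu,0}\le\nu Z_i,\qquad v_i^{\nu,1}\ge\frac{w_i}{\max_jw_j},\qquad 0\le I_i\le w_i. \tag{4}$$

*Proof.* The function $g_{\nu,R}$ is the lower convex hull of the points. It is nonnegative, passes through the first and last points, and changes slope only at points that it touches. Hence $x_i=g_{\nu,R}(L_i)$ is feasible. By equation 2,

$$\frac{\partial\Phi}{\partial x_i}=\frac{x_i-x_{i-1}}{u_i}-\frac{x_{i+1}-x_i}{u_{i+1}}.$$

This is nonpositive by convexity, and it vanishes unless $x_i=1/Z_i$. The optimality conditions of the strictly convex program therefore hold.

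Convexity gives $g_{\nu,0}\le\nu$. The line $z\mapsto\nu(1-z/L_T)/\max_jZ_j$ lies below the points for $R=0$. The line $z\mapsto z/(Z_TL_T\max_jw_j)$ lies below those for $R=1$. These facts give the first two claims in equation 4.

Finally, $g_{\nu,0}\le g_{\nu,1}$. The function $g_{\nu,1}(z)-z/(Z_TL_T)$ is convex and lies below the points for $R=0$, so it is at most $g_{\nu,0}$. This gives the last claim. □

### 4.2 PREFIX AND SUFFIX RATIOS

By equation 3, $w_i$ is the suffix ratio $Z_T/Z_i$ times a correction $P_i/P_T$. For arbitrary evidence the correction can be exponentially large. We control it through

$$Y_i=\sum_{j=0}^i\frac{Z_i}{Z_j},\qquad K=\max_{0\le i\le T}Y_i.$$

Note that $Y_0=1$ and $Y_i=1+\widehat\rho_iY_{i-1}$.

Clipping from below can raise the mean of $\widehat\rho_t$ above one, and a fractional power repairs this. For $C>1$, let $\gamma\in(0,1)$ be the unique positive solution of

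$$e^{-C\gamma}=1-\gamma. \tag{5}$$

No positive solution exists for $C\le1$. At $C=3$ we have $\gamma\approx0.94$, and at $C=10$ we have $\gamma>0.99995$.

**Lemma 2 (On-policy evidence cannot rise far).** *Let $C>1$. Then $\widehat\rho_t^{\,\gamma}\le1-\gamma+\gamma\rho_t$ and $\mathbb E[Y_i^\gamma\mathbf 1_{i\le T}]\le i+1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$K\le\big((N+1)/\delta\big)^{1/\gamma}. \tag{6}$$

*Proof.* We have $\widehat\rho_t\le\max\{\rho_t,e^{-C}\}$. Concavity gives $\rho_t^\gamma\le1-\gamma+\gamma\rho_t$, and equation 5 gives the same bound for $e^{-C\gamma}$. Hence $\mathbb E[\widehat\rho_t^{\,\gamma}\mid\mathcal F_{t-1}]\le1$.

Since $Y_i^\gamma\le1+\widehat\rho_i^{\,\gamma}Y_{i-1}^\gamma$, the moment bound follows by induction. Also, $Y_i^\gamma+N-i$ stopped at $T$ is a nonnegative supermartingale starting from $N+1$. Ville's inequality gives equation 6. □

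**Theorem 3 (Shape of the Box path).** *On every response, for all $\nu$, $R$ and $0<i<T$,*

$$\frac{1}{5K^3}\Big(\nu Z_i+R\,\frac{Z_T}{Z_i}\Big)\;\le\;v_i^{\nu,R}\;\le\;\nu Z_i+2Y_i^2\,R\,\frac{Z_T}{Z_i}. \tag{7}$$

*In addition,*

$$I_i\le2K^2e^{-\ell_i},\qquad \operatorname{Reach}_\epsilon\le\ln\frac{2K^2}{\epsilon},\qquad \lambda_\star\ge\frac{1}{2TK^2}. \tag{8}$$

*For $C>1$ and every student–teacher pair, $K$ satisfies equation 6 with probability at least $1-\delta$.*

Appendix A.1 contains the proof. Running the Bayes recursion backward from a success gives the value $e^{+\ell_i}$. The terminal term of the Box path is $e^{-\ell_i}$, up to powers of $K$. Beyond $O(\ln N)$ nats, the outcome is therefore propagated with the evidence reversed. This is consistent with exact recovery under exact hindsight evidence, because then $0\le\ell_i\le\ln K$ on a successful response.

### 4.3 SHARP REACH AND CURVATURE

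**Theorem 4 (Phase transition at one nat).** *Fix $C,C'>0$, $\delta\in(0,1)$ and $\epsilon\in(0,\frac12]$. There is a constant $c\ge1$, depending only on these parameters, such that the following hold for all sufficiently large $N$.*

*(a) For every student–teacher pair, with probability at least $1-\delta$, both $\operatorname{Reach}_\epsilon$ and $\ln(1/\lambda_\star)$ are at most the upper ends of their intervals in Table 1.*

*(b) For some student–teacher pair, with probability at least $1-\delta$, both are at least the lower ends.*

*Both statements hold for all $\nu$ simultaneously.*

Table 1: Worst-case reach and curvature on sampled responses.

| Lower clip | $\operatorname{Reach}_\epsilon$ in nats | $\ln(1/\lambda_\star)$ |
|---|---|---|
| $C>1$ | $\frac2\gamma\ln N\pm c$ | $\big(1+\frac2\gamma\big)\ln N\pm c$ |
| $C=1$ | $[N^{1/3}/c,\ cN^{1/3}]$ | $[N^{1/3}/c,\ cN^{1/3}]$ |
| $C<1$ | $[N/c,\ cN]$ | $[N/c,\ cN]$ |

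The proof occupies Appendices A.2–A.4. The upper clip $C'$ affects none of the orders.

Over arbitrary evidence in $[-C,C]^T$, the worst curvature at even $T$ is $\Theta(e^{-CT})$ (Anonymous, 2027, Proposition 4). That bound deteriorates as the clip widens. On sampled responses the dependence runs the other way. Exponentially small curvature occurs with fixed positive probability only when $C<1$, and the sharp exponent $1+2/\gamma$ decreases to $3$ as $C$ grows.

### 4.4 OTHER RESIDUAL PENALTIES

The collapse does not depend on the choice of least squares.

**Theorem 5 (General penalties).** *Let $\beta>1$ and $M\ge1$. Let $\phi_1,\dots,\phi_T\in C^1[-1,1]$ satisfy $z\phi_t'(z)\ge|z|^\beta$ and $|\phi_t'(z)|\le M$. They may be nonconvex and may depend on the whole response. Every local minimizer $v$ of $\sum_t\phi_t(\bar e_t(v))$ over the feasible set of the Box program satisfies*

$$v_i\le\nu Z_i+2RK\big(MKe^{-\ell_i}\big)^{1/(\beta-1)},\qquad 0<i<T.$$

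See Appendix A.5 for the proof. For $C>1$, on the event in equation 6, the second term is below $\epsilon$ once $\ell_i\ge(\beta/\gamma)\ln N+O(1)$. After rescaling, the theorem covers power losses, Huber losses, and token weights bounded above and away from zero. It also covers the unnormalized squared residual, with $M=1+e^{2C'}$.

## 5 CONSEQUENCES FOR TRAINING

### 5.1 CREDIT BETWEEN THE LAYERS

Rare responses could in principle carry the gradient that typical responses lose. The next bound excludes this. Let

$$h_t=\frac12\sum_y\Big(\sqrt{p_t(y)}-\sqrt{q_t(y)}\Big)^2,\qquad D_i=\sum_{t\le i}h_t$$

be the squared Hellinger distance and its running total. For $d>0$, call token $t$ *$d$-deep* if $D_{t-1}\ge d$ and $D_T-D_t\ge d$.

**Theorem 6 (Expected credit of deep tokens).** *Let $C>1$ and $\kappa=(1-\sqrt{1-\gamma})^2$. For every student, teacher, verifier and choice of $\nu$,*

$$\mathbb E\sum_{t\text{ is }d\text{-deep}}|A_t|\;\le\;4N^2e^{-\kappa d}.$$

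Appendix A.6 gives the proof. At $C=10$ we have $\kappa>0.98$.

**Corollary 7 (Slow learning from a perfect teacher).** *Let $C>1$ and $T=N=2m+1$. Suppose the middle token alone decides $R$. The student chooses it correctly with probability $J=(1+e^{-\theta})^{-1}$, and the teacher always does. At all other positions, the two models use fixed laws at squared Hellinger distance $h>0$.*

*The expected gradient in $\theta$ is $J(1-J)/N$ for uniform credit with $\nu=J$. It is at least $C\,J(1-J)$ for the OPD credit $\widehat r_t$. In contrast, $n$ stochastic gradient steps with Box credit and step sizes at most one satisfy*

$$\mathbb E|\theta_n-\theta_0|\le4nN^2e^{-\kappa hm}.$$

*Proof.* Only the middle token has a nonzero score, namely $R-J$. Uniform credit gives $\mathbb E(R-J)^2/N=J(1-J)/N$. The OPD credit is nonnegative for a correct token and equals $-C$ otherwise, which gives the second claim. The middle token is $hm$-deep and $|R-J|\le1$, so Theorem 6 bounds the expected size of each Box step. □

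### 5.2 ANALYSIS OF THE REPORTED CONFIGURATION

**Depth of the layers.** Anonymous (2027) train on untruncated temperature-one samples, with $C=10$ and $N\le16384$. Equation 6 gives $\ln(2K^2)\le26.1$ with probability at least $0.95$. On that event, every exact Box value with at least 10 nats of loss before it and 36 nats after it is below $10^{-4}$, whatever the outcome.

For scale, Nguyen et al. (2026) report losses of about $0.03$ to $0.05$ nats per token in a different self-distillation setup. At a steady $0.04$ nats per token, 46 nats span about 1,150 tokens.

**Values at the lower bound.** Figure 3(a) of Anonymous (2027) counts internal values at zero. By equation 7, the exact minimizer has no such values unless $\nu=R=0$, a case their solver skips. The reported zeros must therefore be numerical. Exponentially small values between the layers are a plausible source.

**The design goals do not force the collapse.** Clip the path of their ELVER-Affine method to obtain

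$$\widetilde v_i=\operatorname{clip}\Big(\nu Z_i+\frac iT(R-\nu Z_T),\,0,\,1\Big).$$

This path meets all three goals, and it equals $\nu Z_i$ whenever that path is feasible. Clipping is 1-Lipschitz, so $|\widetilde v_i-Ri/T|\le\max\{Z_i,Z_T\}$. Once the prefix ratios are negligible, each token receives credit close to $R/T$. The loss of the outcome signal thus comes from fitting the transition residuals.

## 6 CONCLUSION

On sampled responses, the ELVER-Box path is a prefix ratio plus a suffix ratio, up to polynomial factors. For lower clips beyond one nat, the verifier reaches only logarithmically many nats into the response, and we determined the worst case up to an additive constant. Between the two layers, neither the verifier nor the teacher supplies appreciable credit.

These results concern exact minimizers, and a solver stopped early may return a different path. They do not contradict the reported accuracy gains, since updates at the two ends can generalize through shared parameters. They suggest a direct test: masking the Box credit between the layers should barely change the update.

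## AI USE STATEMENT

An AI system derived the results and wrote this paper. No experiments were run.

## A ADDITIONAL ANALYSIS OF THE BOUNDARY LAYERS

### A.1 PATHWISE BOUNDS

*Proof of Theorem 3.* Fix $1\le i\le T$ and put $z_j=Z_i/Z_j$, so that $z_i=1$. Then $P_i=2\sum_{j=0}^iz_j^2-z_0^2-1$, and hence

$$1\le P_i\le2Y_i^2-1. \tag{9}$$

By equation 3,

$$\frac{1}{2K^2}\frac{Z_T}{Z_i}\le w_i\le2Y_i^2\,\frac{Z_T}{Z_i}.$$

Since $v_i^{\nu,R}=v_i^{\nu,0}+RI_i$, equation 4 now gives the upper bound in equation 7 and the bounds on influence and reach.

For the lower bound, let $0<i<T$. From $u_{i+1}\ge Z_i^{-2}$ we obtain

$$1-\frac{L_i}{L_T}\ge\frac{u_{i+1}}{L_i+u_{i+1}}\ge\frac1{1+P_i}\ge\frac1{2K^2}.$$

Also $\max_jZ_j\le K$, and $w_j^2=(L_j/L_T)(P_j/P_T)\le2K^2$ for every $j$. Equation 4 therefore yields

$$v_i^{\nu,R}\ge v_i^{\nu,0}\ge\frac{\nu Z_i}{2K^3},\qquad v_i^{\nu,R}\ge\frac{R\,Z_T/Z_i}{2\sqrt2\,K^3}.$$

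These imply the lower bound in equation 7, because $2+2\sqrt2<5$.

For the curvature, let $f_0=f_T=0$. Equation 2 gives $f_i=Z_i\sum_{t\le i}\sqrt{u_t}\,\bar e_t(f)$. By Cauchy–Schwarz, $f_i^2\le P_i\sum_t\bar e_t(f)^2$. Summing over $i$ and using equation 9 gives $1/\lambda_\star\le2TK^2$. □

### A.2 UPPER BOUNDS IN THE THREE REGIMES

*Proof of Theorem 4(a).* By equation 8, it suffices to bound $\ln K$. For $C>1$, use Lemma 2. For $C<1$, use the deterministic bound $K\le(N+1)e^{C'N}$.

Now let $C=1$. We first show that a step cannot have variance without a negative drift. Condition on $\mathcal F_{t-1}$ and write $\rho=\rho_t$, $r=\widehat r_t$ and $\mu=-\mathbb Er\le1$.

Let $G=\rho-1-r$, so that $\mathbb EG\le\mu$. On the event $E=\{\rho\le1/e\}$ we have $r=-1$ and $G=\rho\ge0$. On its complement, $G\ge e^r-1-r\ge r^2/e$, because $(e^r-1-r)/r^2$ is increasing and equals $1/e$ at $r=-1$. Thus $\mu\ge0$ and $\mathbb E[r^2\mathbf 1_{E^c}]\le e\mu$.

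By Cauchy–Schwarz,

$$\mathbb P(E)=\mu+\mathbb E[r\mathbf 1_{E^c}]\le\mu+\sqrt{e\mu}.$$

Therefore

$$\mathbb Er^2\le\mu+\sqrt{e\mu}+e\mu\le6\sqrt\mu. \tag{10}$$

Let $W_t=S_t-\min_{0\le j\le t}S_j$, so that $W_t=(W_{t-1}+\widehat r_t)^+$. The function $z\mapsto(z^+)^3$ has a 6-Lipschitz second derivative. With $W=W_{t-1}$, Taylor's theorem gives

$$W_t^3\le W^3+3W^2r+3Wr^2+|r|^3.$$

Put $c_2=27+\max\{1,C'\}^3$. Using equation 10 and $-3z^2+18z\le27$,

$$\mathbb E[W_t^3\mid\mathcal F_{t-1}]-W^3\le-3W^2\mu+18W\sqrt\mu+\max\{1,C'\}^3\le c_2.$$

So $W_t^3+c_2(N-t)$, stopped at $T$, is a nonnegative supermartingale. By Ville's inequality, $\max_tW_t\le(c_2N/\delta)^{1/3}$ with probability at least $1-\delta$. Finally, $\ln K\le\ln(N+1)+\max_tW_t$. □

### A.3 RAISING THE CUMULATIVE EVIDENCE

The lower bounds use three kinds of position.

- At a *neutral* position, $p_t=q_t$ and $\widehat r_t=0$.
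- At a *drop*, the two laws are point masses on different tokens, so $\widehat r_t=-C$.
- At an *$\alpha$-gamble*, the teacher always picks one token and the student picks another with probability $\alpha$. Then $\widehat r_t=-C$ with probability $\alpha$, and $\widehat r_t=-\ln(1-\alpha)$ otherwise.

We only use values of $\alpha$ with $-\ln(1-\alpha)\le\min\{1,C'\}$. The upper clip is then inactive, and each step is at most one.

**Lemma 8 (Climbing).** *Fix $C,C'>0$ and $\delta\in(0,1)$. There is $c_0\in(0,1)$ such that the following holds for all large $n$. Some adapted sequence of at most $n$ gambles ends, with probability at least $1-\delta$, with $S$ at least $b_n$ above one of its earlier values in the sequence, where*

$$b_n=\gamma^{-1}\ln(c_0n)\ \ (C>1),\qquad b_n=c_0n^{1/3}\ \ (C=1),\qquad b_n=c_0n\ \ (C<1).$$

*Proof.* A gamble has mean $-C\alpha-(1-\alpha)\ln(1-\alpha)=(1-C)\alpha-\alpha^2/2+O(\alpha^3)$.

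*Case $C<1$.* The mean is positive for a small fixed $\alpha$. Apply the law of large numbers to $n$ such gambles.

*Case $C=1$.* Take $\alpha=n^{-1/3}$, so that a gamble has variance $\alpha+O(\alpha^2)$. Choose an integer $B$ with $(6/7)^B<\delta$, and play up to $B$ independent blocks of $\lfloor n/B\rfloor$ gambles.

The steps are bounded and the block variance diverges. By Lindeberg's central limit theorem, a block sum divided by $n^{1/3}$ converges in law to $\mathcal N(-1/(2B),1/B)$. The probability that the sum exceeds $n^{1/3}/(2B)$ thus tends to $\mathbb P(\mathcal N(0,1)>B^{-1/2})>1/7$. Stop after the first such block, and take $c_0=1/(2B)$.

*Case $C>1$.* The moment generating function of a gamble is

$$m_\eta(\alpha)=\alpha e^{-C\eta}+(1-\alpha)^{1-\eta}=1+\alpha\,(e^{-C\eta}-1+\eta)+O(\alpha^2).$$

The coefficient of $\alpha$ is strictly convex in $\eta$ and vanishes at $0$ and $\gamma$. It is therefore negative at $\gamma/2$. Lemma 2 gives $m_\gamma\le1$.

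Set $\alpha_j=\alpha_1j^{-2/3}$, so that $\sum_j\alpha_j^2<\infty$. For small enough $\alpha_1$, there is $c_3>0$ such that, for every $j$,

$$\frac12\le\prod_{l\le j}m_\gamma(\alpha_l)\le1,\qquad \prod_{l\le j}m_{\gamma/2}(\alpha_l)\le e^{-c_3j^{1/3}}.$$

An *attempt* plays gambles $\alpha_1,\alpha_2,\dots$ until their running sum $U_j$ leaves the interval $(-\gamma^{-1}\ln4,\ b_n)$. It succeeds if the sum leaves at the top. Let $\zeta$ be its length and $s$ its success probability. Markov's inequality, applied to the unstopped sum, gives

$$\mathbb P(\zeta>j)\le2\,\mathbb Ee^{\gamma U_j/2}\le2e^{-c_3j^{1/3}}.$$

Hence $\mathbb E\zeta\le c_4$ for a constant $c_4$ that does not depend on $b_n$.

The martingale $e^{\gamma U_j}/\prod_{l\le j}m_\gamma(\alpha_l)$ is bounded up to time $\zeta$. Optional stopping gives

$$1\le2\Big(\frac14+s\,e^{\gamma(b_n+1)}\Big),\qquad\text{so}\qquad \frac1s\le4e^{\gamma}c_0n.$$

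Repeat independent attempts until one succeeds. By Wald's identity, the expected total length is $\mathbb E\zeta/s\le4e^\gamma c_4c_0n$. For small $c_0$, Markov's inequality shows that the total length exceeds $n$ with probability at most $\delta$. Truncate the sequence at $n$ gambles. □

### A.4 MATCHING LOWER BOUNDS

*Proof of Theorem 4(b).* Set

$$n=\Big\lfloor\frac{N}{3+3/C}\Big\rfloor,\qquad b=b_n,\qquad k=\Big\lfloor\frac{2b-\ln(2\coth C)}{C}\Big\rfloor.$$

For large $N$ we have $b\le n$, $kC\ge b>\ln2$ and $e^{2b}\ge\coth C$. The response has four phases:

1. $\lceil(n+2)/C\rceil$ drops;
2. the gambles of Lemma 8;
3. $n$ neutral positions, ending at an index $m$;
4. $k$ drops, in the last of which the student emits the end-of-sequence token.

The current phase is a function of the prefix, so this defines an autoregressive student and teacher. For large $N$, the length is $T=m+k\le N$. From the end of phase 1 through index $m$, we have $Z_i\le e^{-2}$.

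Work on the success event of Lemma 8. There is then an index $1\le a<m-n$ with $Z_m/Z_a\ge e^b$. In particular, $P_m\ge Z_m^2u_a\ge e^{2b}$.

*Reach.* The recursion $P_i=1+\widehat\rho_i^2(1+P_{i-1})$ shows that, along a run of drops starting after index $i$,

$$P_{i+j}=\coth C+e^{-2Cj}(P_i-\coth C). \tag{11}$$

Applying this to phase 4 gives

$$\frac1{w_m}=e^{kC}\frac{P_T}{P_m}\le e^{kC-2b}\coth C+e^{-kC}<1.$$

Thus $w_m>w_T=1$.

We now locate a maximizer of $w$, which is proportional to $P_i/Z_i$. By equation 11, $w$ increases during phase 1. During phase 4, $w_{m+j}$ is a nonnegative combination of $e^{Cj}$ and $e^{-Cj}$. It is therefore convex in $j$ and at most $\max\{w_m,w_T\}=w_m$. So $w$ has a maximizer $i^*$ between the end of phase 1 and $m$.

By equation 4, $v_{i^*}^{\nu,1}=1$ and $v_{i^*}^{\nu,0}\le e^{-2}$. Hence $I_{i^*}>1/2$ for every $\nu$. Moreover, $Z_{i^*}L_{i^*}\ge Z_mL_m$ and $L_{i^*}\le L_m$, so $Z_{i^*}\ge Z_m$. We conclude that

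$$\operatorname{Reach}_\epsilon\ge\ell_{i^*}\ge\ell_m=kC\ge2b-\ln(2\coth C)-C.$$

*Curvature.* Take $f_i=Z_i$ for $a<i<T$, and $f_i=0$ otherwise. By equation 2, only two residuals are nonzero, and

$$\sum_t\bar e_t(f)^2=\frac1{u_{a+1}}+\frac1{u_T}\le Z_a^2+Z_T^2\le2e^{-2b}Z_m^2.$$

Phase 3 gives $\|f\|_2^2\ge nZ_m^2$. Thus $\ln(1/\lambda_\star)\ge2b+\ln(n/2)$.

Substituting the three values of $b_n$ into the two bounds gives the lower ends in Table 1. □

### A.5 GENERAL PENALTIES

*Proof of Theorem 5.* All residuals of a feasible path lie in $[-1,1]$. The hypotheses imply that $\phi_t'(z)$ has the sign of $z$. Write $x_i=v_i/Z_i$.

Suppose $\bar e_t>0$ for some $t<T$, so that $x_t>0$. Let $j>t$ be the first index with $x_j=0$ or $j=T$. Lowering $x_t,\dots,x_{j-1}$ by a common small amount preserves feasibility. It changes only the residuals $\bar e_t$ and $\bar e_j$. Local minimality therefore gives

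$$0<\frac{\phi_t'(\bar e_t)}{\sqrt{u_t}}\le\frac{\phi_j'(\bar e_j)}{\sqrt{u_j}}.$$

It follows that $\bar e_j>0$, and hence $x_j>0$. This forces $j=T$ and $R=1$. Since $u_T^{-1/2}\le Z_T$, we have shown that, for every $t<T$,

$$(\bar e_t^{\,+})^{\beta-1}\le RM\sqrt{u_t}\,Z_T.$$

For $t\le i<T$, we have $Z_i\sqrt{u_t}\le Z_i/Z_t+Z_i/Z_{t-1}\le K$. This gives $\bar e_t^{\,+}\le R(MKe^{-\ell_i})^{1/(\beta-1)}$. Summing the middle expression over $t$ also gives $\sum_{t\le i}Z_i\sqrt{u_t}\le2K$. Substitute both bounds into

$$v_i=\nu Z_i+\sum_{t\le i}Z_i\sqrt{u_t}\,\bar e_t.\qquad\square$$

### A.6 EXPECTED CREDIT

*Proof of Theorem 6.* Let $\widetilde q_t=(1-\gamma)p_t+\gamma q_t$. Pointwise,

$$\sqrt{\widetilde q_t}+\sqrt{p_t}\le\big(1+\sqrt{1-\gamma}\big)\big(\sqrt{q_t}+\sqrt{p_t}\big).$$

Since $\widetilde q_t-p_t=\gamma(q_t-p_t)$ and $\gamma/(1+\sqrt{1-\gamma})=\sqrt\kappa$, it follows that

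$$\big|\sqrt{\widetilde q_t}-\sqrt{p_t}\big|\ge\sqrt\kappa\,\big|\sqrt{q_t}-\sqrt{p_t}\big|.$$

Lemma 2 states that $\widehat\rho_t^{\,\gamma}\le\widetilde q_t(y_t)/p_t(y_t)$. Hence

$$\mathbb E\big[\widehat\rho_t^{\,\gamma/2}\mid\mathcal F_{t-1}\big]\le\sum_y\sqrt{p_t(y)\widetilde q_t(y)}\le1-\kappa h_t\le e^{-\kappa h_t}.$$

Because $h_t$ is $\mathcal F_{t-1}$-measurable, $X_i=Z_i^{\gamma/2}e^{\kappa D_i}$ stopped at $T$ is a positive supermartingale with $X_0=1$.

For $1\le i<N$, let $E_i$ be the event that $i<T$, $D_i\ge d$ and $D_T-D_i\ge d$. On $E_i$, equation 7 and $v_i\le1$ give

$$v_i\le v_i^{\gamma/2}\le Z_i^{\gamma/2}+\sqrt2\,Y_i^\gamma\Big(\frac{Z_T}{Z_i}\Big)^{\gamma/2}\le e^{-\kappa d}\Big(X_i+\sqrt2\,Y_i^\gamma\frac{X_T}{X_i}\Big).$$

The right side depends on neither $\nu$ nor $R$. On $\{i<T\}$, optional stopping gives $\mathbb E[X_T/X_i\mid\mathcal F_i]\le1$. With Lemma 2, this yields

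$$\mathbb E[v_i\mathbf 1_{E_i}]\le e^{-\kappa d}\big(1+\sqrt2\,(i+1)\big).$$

The sum over $1\le i<N$ is at most $2N^2e^{-\kappa d}$.

If token $t$ is $d$-deep, then both $E_{t-1}$ and $E_t$ hold, and $|A_t|\le v_{t-1}+v_t$. Each value is counted at most twice, which gives the bound $4N^2e^{-\kappa d}$. □
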